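\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CI}{\mathcal{C}_{\mathrm{I}}}
\newcommand{\CO}{\mathcal{C}_{\mathrm{O}}}
\newcommand{\CZ}{\mathcal{C}_{\mathrm{Z}}}
\newcommand{\CP}{\mathcal{C}_{\mathrm{P}}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Recoupling Outer Bound for Two-Way Channels and
Third-Order Capacity Approximation Under Weak Crosstalk}
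\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng, Alajaji, and Linder showed that the capacity region of a discrete-memoryless two-way channel (DM-TWC) lies within a shift $(\alpha^*,2\beta^*)$ of Shannon's inner bound, where $\alpha^*$ and $\beta^*$ measure the channel's lack of symmetry. In this paper, a single-letter outer bound that is never looser is derived by changing the joint law of the two outputs while keeping their marginals. It is applied to all DM-TWCs within a small distance $\epsilon$ of a fixed pair of independent one-way channels with positive entries and linearly independent rows. For these, adaptation increases the sum capacity by $O(\epsilon^3)$, and by $O(\epsilon^4\log(1/\epsilon))$ if one link has no crosstalk. For almost every direction of perturbation, the whole capacity region lies within $O(\epsilon^3\log(1/\epsilon))$ of the inner bound, whereas $\beta^*$ has order $\epsilon$. Two binary examples show that the Zhang--Berger--Schalkwijk and dependence-balance bounds cannot give either sum-capacity estimate, even when they are combined and arbitrary auxiliary receivers are allowed.
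\end{abstract}

\section{Introduction}
In Shannon's two-way channel (TWC) \cite{shannon}, each of two terminals sends and receives at the same time, and may adapt its input to the outputs it has seen. Shannon's inner bound describes what is achievable without adaptation. Adaptation can do better \cite{schalkwijk}, but by how much is not known in general. Beyond Shannon's outer bound, the main converse tools are the bound of Zhang, Berger, and Schalkwijk (ZBS) \cite{zbs} and the dependence-balance bound of Hekstra and Willems \cite{hw}.

Several recent works have returned to this problem for discrete-memoryless (DM) channels. Symmetry conditions under which the inner bound is tight were given in \cite{wsal}. Gohari and Kramer \cite{gk} extended dependence balance to general networks with auxiliary receivers, and the ZBS bound was evaluated for the binary multiplying channel in \cite{gg}. Our starting point is the main theorem of Weng, Alajaji, and Linder \cite{wal}, by which the inner bound becomes an outer bound when it is shifted by $(\alpha^*,2\beta^*)$. This approximates the capacity region of nearly symmetric channels, with an error that is typically of first order in the perturbation.

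In this paper, we reduce the error to third order for noisy channels with weak crosstalk. These form an open set of DM-TWCs, consisting of the channels near a pair of independent one-way channels with positive entries and linearly independent rows. The sum capacity is approximated to third order for all of them. The whole region is approximated to third order, up to a logarithm, along almost every direction of perturbation. The tool is a new outer bound, which can be stated for every DM-TWC and improves on dependence balance when the outputs are nearly independent given the inputs. We also exhibit channels on which its gap to the inner bound is of strictly smaller order than that of the bounds in \cite{zbs,hw,gk} taken together. The approximation results are asymptotic, and we do not evaluate their constants.

The idea is as follows. Without feedback, a converse may couple the outputs in any way that preserves their marginals, as Sato \cite{sato} did for broadcast channels. In a TWC this is not allowed, since the encoders can react to the noise. However, an encoder that reacts to noise also forwards it, and this costs rate; Li and Elia \cite{lielia} isolated this loss for channels with noisy feedback. We show that the coupling can be changed at a price proportional to the entropy of the forwarded noise, and then apply dependence balance to a coupling that produces no dependence.

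The proof borrows several other ideas. Step~1 of Lemma~\ref{lem:rec} is a version of the symmetric strong data processing inequality \cite{lcv,hlps}. Step~2 is related to the entropic form of reverse hypercontractivity \cite{kamath}, and it pairs opposite correlations as in \cite{cr}. Replacing an exact channel law by a divergence penalty follows \cite{tw}.

Section~II gives the model and the earlier bounds. The new outer bound is derived in Section~III. Section~IV contains the approximation results and the examples, and Section~V concludes the paper.

\section{Preliminaries}
For $j=1,2$, terminal $j$ has finite input and output alphabets $\mathcal X_j$ and $\mathcal Y_j$, each with at least two letters. We write $j'=3-j$, $\bX=(X_1,X_2)$, and $\bY=(Y_1,Y_2)$. The channel is $W(\by|\bx)$, with marginals $W_j(y_j|\bx)$. The messages $\bM=(M_1,M_2)$ are independent and uniform, with rates $R_1$ and $R_2$. At time $i\le n$, terminal $j$ sends $X_{j,i}=f_{j,i}(M_j,Y_j^{i-1})$. It finally estimates $M_{j'}$ from $(M_j,Y_j^n)$. The capacity region $\CC$ is the closure of the set of rate pairs attainable with vanishing average error probability.

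Logarithms are natural. For a channel $K$ with input law $p$, we denote the output law by $pK$ and the mutual information by $\mathcal I(p,K)$. A divergence such as $D(P_{Z|T}\|Q_{Z|T})$ is averaged over the conditioning variables. We often use Pinsker's inequality, $\|p-q\|_1^2\le 2D(p\|q)$, and the bound $D(p\|q)\le\chi^2(p\|q)$.

\subsection{Capacity Inner and Outer Bounds}
Consider the nonnegative pairs with $R_j\le I(X_j;Y_{j'}|X_{j'})$ for $j=1,2$. Shannon's outer bound $\CO$ is their union over all input laws. His inner bound $\CI$ is the convex hull of their union over product input laws.

The ZBS bound $\CZ\subseteq\CO$ \cite{zbs} requires that
\begin{equation}\label{eq:zbs}
R_j\le\min\{H(X_j|U_j),\,I(X_j;Y_{j'}|X_{j'},U_{j'})\},\qquad j=1,2,
\end{equation}
for some law $P_{U_1U_2}P_{X_1|U_1}P_{X_2|U_2}W$. The dependence-balance bound, in the two-terminal form of \cite{gk}, requires that for every auxiliary receiver $P_{A|\bX\bY}$ there be a law $P_{T\bX}WP_{A|\bX\bY}$ with
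\begin{equation}\label{eq:db}
\begin{aligned}
R_j&\le I(X_j;A,Y_{j'}|X_{j'},T),\qquad j=1,2,\\
I(X_1;X_2|T)&\le I(X_1,Y_1;X_2,Y_2|A,T).
\end{aligned}
\end{equation}
In \cite{hw}, $A$ contains the channel output, and $P_{A|\bX\bY}$ may be chosen adaptively as a function of $P_{\bX|T=t}$. Let $\CP$ be the set of pairs for which one input law $P_{\bX}$ satisfies \eqref{eq:zbs} and also satisfies \eqref{eq:db} for every auxiliary receiver, adaptive or not. Thus $\CP$ lies inside each of these previous bounds.

\subsection{The Shifted Inner Bound}
Write $W_{2,x_2}=W_2(\cdot|\cdot,x_2)$ and $W_{1,x_1}=W_1(\cdot|x_1,\cdot)$ for the one-way sub-channels, and let
\begin{align*}
\alpha^*&=\min_{p}\max_{x_2}\Big[\max_{p'}\mathcal I(p',W_{2,x_2})-\mathcal I(p,W_{2,x_2})\Big],\\
\beta^*&=\max_{p}\max_{x_1,x_1'}\big|\mathcal I(p,W_{1,x_1})-\mathcal I(p,W_{1,x_1'})\big|.
\end{align*}

\begin{proposition}[{\cite[Lemma 1 and Theorem 4]{wal}}]\label{prop:wal}
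For every $(R_1,R_2)\in\CC$, some $(R_1',R_2')\in\CI$ satisfies $R_1\le R_1'+\alpha^*$ and $R_2\le R_2'+2\beta^*$.
\end{proposition}

The proof in \cite{wal} applies to every pair in $\CO$, so this bound contains $\CO$.

\begin{remark}\label{rem:lin}
That proof shows that $I(X_2;Y_1|X_1)\le\mathcal I(P_{X_2},W_{1,x_1'})+\beta^*$ for every $x_1'$. Averaging over $x_1'$ with the law that attains $\alpha^*$ replaces $2\beta^*$ by $\beta^*$. The linear order, however, cannot be improved without assumptions on the channel. Take the binary multiplying channel and erase its common output with probability $1-t$. This multiplies $\alpha^*$, $\beta^*$, and $\CI$ by $t$. Repeating the erased transmissions achieves $t$ times the rates of \cite{schalkwijk}, so the true gap has order $t$.
\end{remark}

\section{A Recoupling Outer Bound to the Capacity Region}
We first specify the channels that may replace $W$ in the converse. Let $N=\max\{|\mathcal Y_1|,|\mathcal Y_2|\}$.

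\begin{definition}\label{def:rec}
Let $V$ be a channel from $\bX$ to $Z=(Y_1,Y_2,S)$, with $S$ finite-valued, whose $Y_j$-marginal is $W_j$ for $j=1,2$. Let $\bar V$ be its $\bY$-marginal. We call $V$ a recoupling of $W$ with price $\kappa$ in either of two cases:
\begin{itemize}
\item[(a)] $\bar V=W$ and $\kappa=0$;
\item[(b)] for some $\eta\le1/8$, both $|W-W_1W_2|$ and $|\bar V-W_1W_2|$ are at most $\eta W_1W_2$ entrywise, and $\kappa=8N\eta^2$.
\end{itemize}
\end{definition}

For a given code, let $P$ be the law it induces over $W$. We measure the noise forwarded by the encoders by
\begin{equation}\label{eq:h}
h_j=\frac1n\sum_{i=1}^nH(X_{j,i}|\bM,Y_{j'}^{i-1}),\qquad j=1,2.
\end{equation}

\begin{lemma}\label{lem:rec}
For every code and every recoupling $V$ with price $\kappa$, there is a law $\tilde P$ of $(\bM,\bX^n,Z^n)$ such that
\begin{itemize}
\item[(i)] for each $j$, $(\bM,\bX^n,Y_j^n)$ has the same law under $\tilde P$ as under $P$;
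\item[(ii)] $\sum_{i=1}^nD\big(\tilde P_{Z_i|\bM Z^{i-1}}\|V(\cdot|\bX_i)\big)\le n\kappa(h_1+h_2)$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
It suffices to construct $\bY^n$ and prove (ii) with $\bY$ and $\bar V$ in place of $Z$ and $V$. Drawing each $S_i$ independently from $V(s|\bx_i,\by_i)$ then leaves the sum unchanged. In case (a) we take $P$ itself, so assume case (b). Channels at time $i$ are always evaluated at the input $\bX_i$.

Put $\Omega=(\bM,\bX^n)$, $H_0=H(\bX^n|\bM)$, $J=n(h_1+h_2)$, and $D_j=D(P_{Y_j^n|\Omega}\|W_j^n)$. Under any law $Q$ of $(\Omega,\bY^n)$ with property (i), the encoding equations hold almost surely. Hence $Q(\bY^n|\bM)=P(\bX^n|\bM)Q(\bY^n|\Omega)$, and for every channel $G$,
\begin{equation}\label{eq:star}
0\le\sum_iD(Q_{\bY_i|\bM\bY^{i-1}}\|G)=D(Q_{\bY^n|\Omega}\|G^n)-H_0.
\end{equation}
In particular, $H_0=D(P_{\bY^n|\Omega}\|W^n)$. Factoring $P(\bX^n,Y_2^n|\bM)$ in time order gives
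\[
H_0-D_2=\sum_iH(\bX_i|\bM,\bX^{i-1},Y_2^{i-1})\le nh_1,
\]
because $X_{2,i}$ is a function of $(M_2,Y_2^{i-1})$. Adding the symmetric inequality,
\begin{equation}\label{eq:J}
2H_0-D_1-D_2\le J.
\end{equation}

\emph{Step 1: the original outputs are nearly independent.} We show that
\begin{equation}\label{eq:step1}
D_1+D_2-H_0\le4\eta^2J.
\end{equation}
Let $\Theta_i=(\Omega,Y_1^{i-1},Y_{2,i+1}^n)$. Let $q$ be the conditional law of $\bY_i$ given $\Theta_i$, with marginals $q_1$ and $q_2$. Put
\[
d_{0,i}=\E D(q\|W),\qquad d_{j,i}=\E D(q_j\|W_j),\qquad \Xi=\sum_i(d_{1,i}+d_{2,i}-d_{0,i}).
\]
By the chain rule, $I(Y_1^n;Y_2^n|\Omega)\ge\sum_iI(Y_{1,i};Y_{2,i}|\Theta_i)$. Therefore
\begin{equation}\label{eq:Xi}
D_1+D_2-H_0=\sum_iI(Y_{1,i};Y_{2,i}|\bX_i)-I(Y_1^n;Y_2^n|\Omega)\le\Xi.
\end{equation}
Next, $d_{0,i}-d_{1,i}=H(Y_{2,i}|\bX_i,Y_{1,i})-H(Y_{2,i}|\Theta_i,Y_{1,i})$, and the subtracted entropies sum to at least $H(Y_2^n|\Omega,Y_1^n)$. Thus $\sum_i(d_{0,i}-d_{1,i})\le H_0-D_1$. The same holds for the index $2$, so \eqref{eq:J} gives
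\begin{equation}\label{eq:sumd}
\sum_i(d_{1,i}+d_{2,i})\le2\Xi+J.
\end{equation}

Write $W=W_1W_2(1+\psi)$, with $\psi=0$ where $W_1W_2=0$. Then $|\psi|\le\eta$, and $\sum_{y_j}W_j\psi=0$ for each $j$. Given $\Omega$, the law of $\bY^n$ is $W^n$ conditioned on a product set, since the equations of encoder $j$ constrain only $Y_j^n$. If we fix $Y_1^{i-1}$ and $Y_{2,i+1}^n$, the remaining sums over $Y_{1,i+1}^n$ and $Y_2^{i-1}$ factor. Hence, for some distributions $\mu_j\ll W_j$ that depend on $\Theta_i$,
\[
q=\frac{\mu_1\mu_2(1+\psi)}{1+\zeta},\qquad \zeta=\sum_{\by}\mu_1\mu_2\psi\in[-\eta,\eta].
\]
Expanding $\log(q/W)$ gives
\begin{equation}\label{eq:local}
D(q_1\|W_1)+D(q_2\|W_2)-D(q\|W)=D(q_1\|\mu_1)+D(q_2\|\mu_2)+\log(1+\zeta).
\end{equation}
Let $t_j=\|\mu_j-W_j\|_1$. We have $q_1/\mu_1=(1+g)/(1+\zeta)$, where $g=\sum_{y_2}(\mu_2-W_2)\psi$ has $\mu_1$-mean $\zeta$ and $|g|\le\eta t_2$. Together with the symmetric statement, this gives
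\[
\chi^2(q_j\|\mu_j)\le\frac{\eta^2t_{j'}^2-\zeta^2}{(1+\zeta)^2}.
\]
Also, $\log(1+\zeta)\le\zeta\le\zeta/(1+\zeta)+2\zeta^2/(1+\zeta)^2$. So \eqref{eq:local} is at most
\[
\frac{\zeta}{1+\zeta}+\frac{\eta^2(t_1^2+t_2^2)}{(1-\eta)^2}.
\]
The first term has mean zero. Indeed, $1/(1+\zeta)=\sum_{\by}q/(1+\psi)$ and $\E[q|\bX_i]=W$, so $\E[1/(1+\zeta)]=1$. For the second term, $\|q_j-\mu_j\|_1^2\le\chi^2(q_j\|\mu_j)$ yields $t_j\le\sqrt{2D(q_j\|W_j)}+\eta t_{j'}/(1-\eta)$. By the triangle inequality in $\mathbb R^2$,
\[
t_1^2+t_2^2\le\frac{2(1-\eta)^2}{(1-2\eta)^2}\big[D(q_1\|W_1)+D(q_2\|W_2)\big].
\]
Taking expectations, summing over $i$, and using \eqref{eq:sumd} and $\eta\le1/8$, we get $\Xi\le\frac{32}9\eta^2(2\Xi+J)$. Hence $\Xi\le4\eta^2J$, and \eqref{eq:Xi} proves \eqref{eq:step1}. Twice \eqref{eq:step1} plus \eqref{eq:J} also gives
\begin{equation}\label{eq:98}
D_1+D_2\le\tfrac98J.
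\end{equation}

\emph{Step 2: two opposite couplings.} Write $\bar V=W_1W_2(1+\varphi)$ in the same way, and define the channels $G^\pm=W_1W_2(1\pm\varphi)$. We construct laws $Q^\pm$ by drawing $\Omega$ from $P$ and then drawing $\bY_1,\dots,\bY_n$ in order. At time $i$, let $p_j=P_{Y_{j,i}|\Omega Y_j^{i-1}}$ be evaluated at the values drawn so far, and put
\[
u_j=p_j-W_j,\qquad\varphi_j=\sum_{y_{j'}}p_{j'}\varphi=\sum_{y_{j'}}u_{j'}\varphi,\qquad\varphi_0=\sum_{\by}p_1p_2\varphi=\sum_{\by}u_1u_2\varphi.
\]
Draw $\bY_i$ from $\pi^\pm=p_1p_2(1\pm\hat\varphi)$, where $\hat\varphi=\varphi-\varphi_1-\varphi_2+\varphi_0$. Since $|\hat\varphi|\le4\eta\le1/2$, this is a distribution with marginals $p_1$ and $p_2$. As $p_j$ depends only on $(\Omega,Y_j^{i-1})$, both $Q^+$ and $Q^-$ satisfy (i).

Let $k_i=D(p_1\|W_1)+D(p_2\|W_2)$, so that $\sum_i\E^\pm k_i=D_1+D_2$. Under $p_1p_2$, the mean of $\hat\varphi-\varphi$ is $-\varphi_0$, and its second moment is
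\[
\sum p_1\varphi_1^2+\sum p_2\varphi_2^2-\varphi_0^2\le\eta^2(\|u_1\|_1^2+\|u_2\|_1^2)\le2\eta^2k_i.
\]
Using $a\log(a/b)\le(a-b)+(a-b)^2/b$ with $b=1\pm\varphi\ge7/8$, we obtain
\begin{equation}\label{eq:pm}
D(\pi^\pm\|G^\pm)=k_i+\sum_{\by}p_1p_2(1\pm\hat\varphi)\log\frac{1\pm\hat\varphi}{1\pm\varphi}\le\Big(1+\frac{16}7\eta^2\Big)k_i\mp\varphi_0.
\end{equation}

The terms $\mp\varphi_0$ nearly cancel. To see this, condition on $\Omega$, and let $F_j$ be any real function of $Y_j^n$. Under $Q^\pm$, the conditional mean of $F_j$ given $\bY^l$ depends only on $Y_j^l$. Let $\Delta_{j,l}$ be the increments of this martingale. Given $\bY^{l-1}$, the increment $\Delta_{j,l}$ is a function of $Y_{j,l}$ with mean zero under the time-$l$ law $p_j$. Thus
\[
\big|\E^\pm[\Delta_{1,l}\Delta_{2,l}|\Omega,\bY^{l-1}]\big|=\Big|\sum p_1p_2\,\varphi\,\Delta_{1,l}\Delta_{2,l}\Big|\le\frac\eta2\sum p_1p_2(\Delta_{1,l}^2+\Delta_{2,l}^2).
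\]
Increments at different times are orthogonal, so
\[
|\Cov^\pm(F_1,F_2|\Omega)|\le\tfrac\eta2\,\E[F_1^2+F_2^2|\Omega].
\]
Apply this with $F_j=u_j(y_j)$ at time $i$. The conditional means of these variables given $\Omega$ agree under $Q^+$ and $Q^-$, by (i). Since $u_j$ sums to zero, $\|u_j\|_2^2\le\frac12\|u_j\|_1^2\le D(p_j\|W_j)$. Hence
\[
|\E^+\varphi_0-\E^-\varphi_0|\le\eta^2\sum_{\by}\E[u_1(y_1)^2+u_2(y_2)^2]\le N\eta^2\,\E k_i.
\]

Let $\Phi^\pm=D(Q^\pm_{\bY^n|\Omega}\|(G^\pm)^n)$. By \eqref{eq:star}, $\Phi^-\ge H_0$. Summing \eqref{eq:pm} over $i$ and both signs, and then using \eqref{eq:step1} and \eqref{eq:98},
\begin{align*}
\Phi^+-H_0&\le\Phi^++\Phi^--2H_0\\
&\le2(D_1+D_2-H_0)+\big(\tfrac{32}7+N\big)\eta^2(D_1+D_2)\\
&\le\big(8+\tfrac{36}7+\tfrac98N\big)\eta^2J\le8N\eta^2J,
\end{align*}
where the last step uses $N\ge2$. By \eqref{eq:star}, $\tilde P=Q^+$ satisfies (ii).
\end{IEEEproof}

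We next convert forwarded noise into a rate loss. Let $\omega_j$ be the largest convex function on $[0,\log|\mathcal X_j|]$ such that
\[
\omega_j(H(p))\le\mathcal I(p,W_{j',x_{j'}})\qquad\text{for all laws $p$ on $\mathcal X_j$ and all }x_{j'}.
\]
It is nonnegative. It is also continuous, since its graph is the lower boundary of a compact convex set in the plane.

\begin{definition}\label{def:CV}
For a recoupling $V$ with price $\kappa$, let $\CC_V$ consist of the nonnegative pairs $(R_1,R_2)$ for which there are $h_j\in[0,\log|\mathcal X_j|]$ and a law $P_{T\bX Z}$ with $P_{\bX Y_j}=P_{\bX}W_j$ such that, for $j=1,2$,
\begin{align}
e&\triangleq\kappa(h_1+h_2)-D(P_{Z|\bX T}\|V)\ge0,\label{eq:c0}\\
R_j&\le I(X_j;Y_{j'}|X_{j'})-\omega_j(h_j),\label{eq:c1}\\
R_j&\le I(X_j;Z|X_{j'},T)+e,\label{eq:c2}\\
I(X_1;X_2|T)&\le I(X_1;X_2|Z,T)+e.\label{eq:c3}
\end{align}
Here $T$ takes at most $|\mathcal X_1||\mathcal X_2||\mathcal Z|+3$ values.
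\end{definition}

\begin{theorem}\label{thm:outer}
For every DM-TWC and every recoupling $V$, $\CC\subseteq\CC_V\subseteq\CO$.
\end{theorem}

\begin{IEEEproof}
The second inclusion follows from \eqref{eq:c1}. For the first, take codes with vanishing error probability and define $h_j$ by \eqref{eq:h}. Under the law $\tilde P$ of Lemma~\ref{lem:rec}, let $B$ be an independent uniform time index, and set $(\bX,Z,T)=(\bX_B,Z_B,(B,Z^{B-1}))$. Property (i) gives $P_{\bX Y_j}=P_{\bX}W_j$.

By Fano's inequality and memorylessness, under the original law,
\begin{align*}
nR_1-o(n)&\le\sum_i\big[H(Y_{2,i}|X_{2,i})-H(Y_{2,i}|\bM,Y_2^{i-1})\big]\\
&=\sum_i\big[I(X_{1,i};Y_{2,i}|X_{2,i})-I(X_{1,i};Y_{2,i}|\bM,Y_2^{i-1})\big]\\
&\le nI(X_1;Y_2|X_2)-n\omega_1(h_1).
\end{align*}
The last step uses Jensen's inequality and the fact that $(\bM,Y_2^{i-1})$ fixes $X_{2,i}$. This is \eqref{eq:c1} up to $o(1)$.

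Now work under $\tilde P$. The encoding equations still hold, so $X_j$ is a function of $(M_j,T)$. Let $e_0=H(Z|\bX,T)-H(Z|\bM,T)\ge0$. The left side of (ii) equals $n[D(P_{Z|\bX T}\|V)+e_0]$. Hence $e_0\le e$, which gives \eqref{eq:c0}. By (i), each decoder keeps its error probability, so
\[
R_1-o(1)\le\tfrac1nI(M_1;Z^n|M_2)\le H(Z|X_2,T)-H(Z|\bM,T)=I(X_1;Z|X_2,T)+e_0.
\]
The bounds on $R_2$ are symmetric. Since the messages are independent,
\begin{align*}
0\le\tfrac1nI(M_1;M_2|Z^n)&=H(Z|M_1,T)+H(Z|M_2,T)-H(Z|T)-H(Z|\bM,T)\\
&\le H(Z|X_1,T)+H(Z|X_2,T)-H(Z|T)-H(Z|\bX,T)+e_0\\
&=I(X_1;X_2|Z,T)-I(X_1;X_2|T)+e_0.
\end{align*}
The constraints depend on the law only through $P_{\bX Z}$ and the four conditional entropies in the second line. The support lemma \cite[Appendix C]{egk} therefore gives the cardinality bound. Compactness lets us pass to the limit $n\to\infty$ and to the closure.
\end{IEEEproof}

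Since $\CC_V\subseteq\CO$, Theorem~\ref{thm:outer} is never weaker than Proposition~\ref{prop:wal}. Case (a) of Definition~\ref{def:rec} gives the non-adaptive parallel-channel bound of \cite{hw}, and the new content is case (b). We do not claim that $\CC_V$ lies inside $\CP$ for every channel.

\section{Capacity Approximation Under Weak Crosstalk}
\subsection{A Third-Order Shift of the Inner Bound}
Fix one-way channels $K_1(y_1|x_2)$ and $K_2(y_2|x_1)$ whose transition matrices have positive entries and linearly independent rows. Below, $c$ and $C$ are positive constants that depend only on $(K_1,K_2)$ and may change from line to line. Likewise, ``small $\epsilon$'' means $0<\epsilon\le\epsilon_0(K_1,K_2)$.

\begin{definition}\label{def:weak}
A DM-TWC has $\epsilon$-weak crosstalk if $|W(\by|\bx)-K_1(y_1|x_2)K_2(y_2|x_1)|\le\epsilon$ for all $\bx,\by$. The crosstalk at terminal $j$ is $\epsilon_j=\max|W_j-K_j|\le N\epsilon$.
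\end{definition}

We use a recoupling in which the terminals speak one after the other, in an order set by a fair coin $S$. Let $K_j^{-}$ be a right inverse of the matrix $K_j$, and define
\[
\hat K_2(y_2|x_1,y_1)=K_2(y_2|x_1)+2\sum_{x_2'}K_1^{-}(y_1,x_2')\big[W_2(y_2|x_1,x_2')-K_2(y_2|x_1)\big].
\]
Define $\hat K_1(y_1|x_2,y_2)$ symmetrically. For small $\epsilon$, $\hat K_j$ is a channel within $C\epsilon_j$ of $K_j$. Set
\begin{equation}\label{eq:V}
\begin{aligned}
V(\by,1|\bx)&=\tfrac12K_1(y_1|x_2)\hat K_2(y_2|x_1,y_1),\\
V(\by,2|\bx)&=\tfrac12K_2(y_2|x_1)\hat K_1(y_1|x_2,y_2).
\end{aligned}
\end{equation}
The $Y_j$-marginal of $V$ is $\frac12(2W_j-K_j)+\frac12K_j=W_j$. By positivity, $V$ is a recoupling with $\eta\le C\epsilon$ and $\kappa\le C\epsilon^2$. Moreover, $V(z|\bx)$ is a function of $(z,x_1)$ times a function of $(z,x_2)$. Independent inputs therefore remain independent given the output of $V$.

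\begin{lemma}\label{lem:slack}
Let $W$ have $\epsilon$-weak crosstalk with $\epsilon$ small, and let $V$ be given by \eqref{eq:V}. For every $(R_1,R_2)\in\CC_V$ there are $(R_1',R_2')\in\CI$, $L_1,L_2\in[0,C]$, and $\delta,d\ge0$ such that
\begin{align}
R_j&\le R_j'+C\epsilon\delta-L_j,\qquad j=1,2,\label{eq:s1}\\
\delta&\le C\big[\sqrt d+(\sqrt{L_1}+\epsilon_2)(\sqrt{L_2}+\epsilon_1)\big],\label{eq:s2}\\
d&\le C\epsilon^2\min\{1,\ (L_1+L_2)\log(1/\epsilon)+\epsilon^4\}.\label{eq:s3}
\end{align}
\end{lemma}

\begin{IEEEproof}
Take $P_{T\bX Z}$, $h_j$, and $e$ from Definition~\ref{def:CV}. Put
\[
\delta=\|P_{\bX}-P_{X_1}P_{X_2}\|_1,\qquad\Delta=D(P_{Z|\bX T}\|V),\qquad d=\kappa(h_1+h_2)=\Delta+e.
\]
Let $(R_1',R_2')$ be the pair of mutual informations for the product input $P_{X_1}P_{X_2}$.

\emph{Proof of \eqref{eq:s1}.} Let $r(\cdot|x_2)=P_{X_1}W_{2,x_2}$, $g_1(\bx)=D(W_2(\cdot|\bx)\|r(\cdot|x_2))$, and $L_1=\E g_1(\bX)-R_1$. Define $L_2$ symmetrically. By positivity, $g_1$ is bounded and lies within $C\epsilon$ of a function of $x_1$ alone. Its mean under $P_{X_1}P_{X_2}$ is $R_1'$. Hence $\E g_1\le R_1'+C\epsilon\delta$, which is \eqref{eq:s1}. Since $\E g_1\ge I(X_1;Y_2|X_2)$, \eqref{eq:c1} also gives
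\begin{equation}\label{eq:Lw}
0\le\omega_j(h_j)\le L_j\le C.
\end{equation}

\emph{Proof of \eqref{eq:s2}.} Let $p^T$ be the conditional law of $\bX$ given $T$, with marginals $p_j^T$. Let $Q=P_T\,p_1^Tp_2^T\,V$. The law $Q_{\bX|ZT}$ is a product, so
\[
I(X_1;X_2|Z,T)\le D(P_{\bX|ZT}\|Q_{\bX|ZT})=I(X_1;X_2|T)+\Delta-D(P_{Z|T}\|Q_{Z|T}).
\]
With \eqref{eq:c3}, this gives $D(P_{Z|T}\|(p_1^Tp_2^T)V)\le d$. Data processing gives $D(P_{Z|T}\|p^TV)\le\Delta\le d$. By Pinsker's inequality, $\E\|(p^T-p_1^Tp_2^T)V\|_1^2\le8d$. The matrix $\bar V$ is within $C\epsilon$ of $K_1\otimes K_2$, whose rows are linearly independent. Therefore
\begin{equation}\label{eq:ind}
\E\|p^T-p_1^Tp_2^T\|_1^2\le Cd.
\end{equation}

We next show that $T$ reveals little about each input. Let $k(y_1,s|x_2,y_2)$ equal $\frac12K_1$ for $s=1$ and $\frac12\hat K_1$ for $s=2$. This is a channel that does not depend on $x_1$. The function $\ell=\log(V/(W_2k))$ equals $\log(\hat K_2/W_2)$ or $\log(K_2/W_2)$, so $|\ell|\le C\epsilon_2$. Its mean under $V(\cdot|\bx)$ is $D(V\|W_2k)\le C\epsilon_2^2$, by the $\chi^2$ bound. Under $P_{T\bX Z}$, Pinsker's inequality then gives $\E\ell\le C\epsilon_2^2+C\epsilon_2\sqrt d$. Since $P_{\bX Y_2}=P_{\bX}W_2$,
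\[
I(X_1;Z|X_2,T)=\Delta+\E\ell+\E g_1-D(P_{Z|X_2T}\|rk).
\]
By \eqref{eq:c2}, the last divergence is at most $L_1+d+\E\ell$. Data processing now yields
\[
D(P_{Y_2|T}\|p_2^Tr)\le L_1+C(\epsilon_2^2+d),\qquad D(P_{Y_2|T}\|p^TW_2)\le d.
\]
The laws $p_2^Tr$ and $p^TW_2$ are within $C\epsilon_2$ of $P_{X_1}K_2$ and $p_1^TK_2$, respectively. Pinsker's inequality and the linear independence of the rows of $K_2$ give the case $j=1$ of
\begin{equation}\label{eq:pred}
\E\|p_j^T-P_{X_j}\|_1^2\le C(L_j+\epsilon_{j'}^2+d).
\end{equation}
The case $j=2$ is symmetric. Finally,
\[
P_{\bX}-P_{X_1}P_{X_2}=\E[p^T-p_1^Tp_2^T]+\E[(p_1^T-P_{X_1})\otimes(p_2^T-P_{X_2})].
\]
The Cauchy--Schwarz inequality, \eqref{eq:ind}, \eqref{eq:pred}, and the boundedness of $L_j$ and $d$ prove \eqref{eq:s2}.

\emph{Proof of \eqref{eq:s3}.} The rows $w_x$ of $W_{2,x_2}$ are at mutual distance at least $c$. By Pinsker's inequality, every input law $p$ satisfies
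\[
\mathcal I(p,W_{2,x_2})\ge\tfrac14\sum_{x,x'}p(x)p(x')\|w_x-w_{x'}\|_2^2\ge c\,(1-\max p).
\]
Let $\tau=4\log(1/\epsilon)$. Compare $p$ with the law proportional to $1$ at a mode of $p$ and to $e^{-\tau}$ elsewhere. Nonnegativity of divergence gives $H(p)\le\tau(1-\max p)+|\mathcal X_1|\epsilon^4$. Thus $\omega_1(h)$ is at least the affine function $c(h-|\mathcal X_1|\epsilon^4)/\tau$, and similarly for $\omega_2$. By \eqref{eq:Lw}, $h_j\le C(\tau L_j+\epsilon^4)$. Since also $h_j\le\log|\mathcal X_j|$ and $\kappa\le C\epsilon^2$, \eqref{eq:s3} follows.
\end{IEEEproof}

For nonnegative weights with $\lambda_1+\lambda_2=1$, define the gap of a region $\mathcal A$ by
\[
\Gamma_\lambda(\mathcal A)=\sup_{\mathcal A}(\lambda_1R_1+\lambda_2R_2)-\max_{\CI}(\lambda_1R_1+\lambda_2R_2).
\]
Let $\gamma_j$ be the difference between the two largest capacities, counted with multiplicity, among the sub-channels $W_{j,x_j}$, $x_j\in\mathcal X_j$. Put $\gamma=\min\{\gamma_1,\gamma_2\}$. Like $\alpha^*$ and $\beta^*$, this number is a by-product of computing $\CI$.

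\begin{theorem}\label{thm:main}
Let $K_1$ and $K_2$ have positive entries and linearly independent rows. Let $W$ have $\epsilon$-weak crosstalk with $\epsilon$ small, and let $V$ be given by \eqref{eq:V}.
\begin{itemize}
\item[(a)] For all positive weights,
\[
\Gamma_\lambda(\CC)\le\Gamma_\lambda(\CC_V)\le C\Big(\epsilon\,\epsilon_1\epsilon_2+\frac{\epsilon^4\log(1/\epsilon)}{\min\{\lambda_1,\lambda_2\}}\Big).
\]
In particular, adaptation increases the sum capacity by at most $C\epsilon^3$, and by at most $C\epsilon^4\log(1/\epsilon)$ if $\epsilon_1\epsilon_2=0$.
\item[(b)] For every $(R_1,R_2)\in\CC$, some $(R_1',R_2')\in\CI$ satisfies $R_1\le R_1'+\sigma$ and $R_2\le R_2'+\sigma$, where
\[
\sigma=C\min\Big\{\epsilon^2,\ \epsilon\,\epsilon_1\epsilon_2+\frac{\epsilon^4\log(1/\epsilon)}{\gamma}\Big\}.
\]
The second entry is read as infinite if $\gamma=0$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
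By symmetry, assume $\lambda_1\ge1/2$. For a pair in $\CC_V$, Lemma~\ref{lem:slack} gives
\begin{equation}\label{eq:gap}
\sum_j\lambda_j(R_j-R_j')\le C\epsilon\delta-\tfrac12L_1-\lambda_2L_2
\end{equation}
and
\[
\delta\le C\Big[\epsilon_1\epsilon_2+\epsilon^3+\sqrt{L_1L_2}+\epsilon\sqrt{\log(1/\epsilon)}\,(\sqrt{L_1}+\sqrt{L_2})\Big].
\]
Since $L_2$ is bounded, the term $C\epsilon\sqrt{L_1L_2}$ is at most $L_1/4$ plus a constant times $\epsilon^2\sqrt{L_2}$. So \eqref{eq:gap} is at most
\[
C\epsilon\,\epsilon_1\epsilon_2+C\epsilon^4+C\epsilon^2\sqrt{\log(1/\epsilon)}\,(\sqrt{L_1}+\sqrt{L_2})-\tfrac14L_1-\lambda_2L_2.
\]
The inequality $a\sqrt L-bL\le a^2/(4b)$ proves (a).

For (b), by the separating hyperplane theorem it suffices to show that $\Gamma_\lambda(\CC)\le\sigma$ for all nonnegative weights. Lemma~\ref{lem:slack} also gives $\delta\le C(\epsilon+\sqrt{L_1})$, so \eqref{eq:gap} is always at most $C\epsilon^2$. To obtain the second entry of $\sigma$, let $x_2^*$ index the sub-channel $W_{2,x_2}$ with the largest capacity $I_1^*$. Consider a pair in $\CO$ whose input law has $\Pr\{X_2\ne x_2^*\}=s$. Then
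\[
R_1\le I_1^*-\gamma s,\qquad R_2\le\E D\big(W_1(\cdot|\bX)\|W_1(\cdot|X_1,x_2^*)\big)\le Cs.
\]
If $\lambda_2\le c\gamma$, the weighted sum is at most $\lambda_1I_1^*$, which $(I_1^*,0)\in\CI$ attains. The gap is then zero. If $\lambda_2>c\gamma$, we apply (a).
\end{IEEEproof}

\begin{corollary}\label{cor:gen}
With $K_1,K_2$ as above, let $W=K_1K_2+\epsilon G$, where $|G|\le1$ and $\sum_{\by}G(\by|\bx)=0$ for all $\bx$. For each such $G$ outside finitely many hyperplanes, as $\epsilon\downarrow0$,
\[
\beta^*=\Theta(\epsilon)\qquad\text{and}\qquad\sigma=O(\epsilon^3\log(1/\epsilon))=O\big((\beta^*)^3\log(1/\beta^*)\big).
\]
The implied constants may depend on $G$.
\end{corollary}

\begin{IEEEproof}
The rows of $K_2$ are linearly independent, so its optimal input $p^*$ is unique. By the envelope theorem, the capacity of $W_{2,x_2}$ has derivative
\[
\sum_{x_1,\by}p^*(x_1)\,G(\by|x_1,x_2)\log\frac{K_2(y_2|x_1)}{(p^*K_2)(y_2)}
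\]
at $\epsilon=0$. Since $K_2$ has positive capacity, the logarithm is not constant in $y_2$ when $p^*(x_1)>0$. Hence this is a nonzero linear function of $G$. Different values of $x_2$ involve disjoint rows of $G$, so the derivatives are distinct outside finitely many hyperplanes. The same holds for the other link, and thus $\gamma=\Theta(\epsilon)$. Finally, $\beta^*\ge\gamma_1\ge\gamma$ by definition, and $\beta^*\le C\epsilon$ by positivity.
\end{IEEEproof}

\subsection{Comparison with the Previous Outer Bounds}
In both examples, all alphabets are $\{-1,1\}$ and the outputs are independent given the inputs. The channels $K_j$ are binary symmetric with crossover probability $1/4$.

\begin{example}[Crosstalk at both terminals]\label{ex:two}
Let $\E[Y_2|\bx]=x_1/2+\epsilon x_2$ and $\E[Y_1|\bx]=x_2/2+\epsilon x_1$.
\end{example}

\begin{example}[Crosstalk at one terminal]\label{ex:one}
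Let $\E[Y_2|\bx]=x_1/2+\epsilon x_2$ and $\E[Y_1|\bx]=x_2/2$.
\end{example}

\begin{theorem}\label{thm:sep}
For $\lambda_1=\lambda_2=1/2$ and small $\epsilon$, the gaps satisfy the following bounds.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c||c|c|c}
&$\Gamma_\lambda(\CZ)$&$\Gamma_\lambda(\CP)$&$\Gamma_\lambda(\CC_V)$\\\hline\hline
Example~\ref{ex:two}&$\ge c\epsilon^2$&$\ge c\epsilon^{5/2}$&$\le C\epsilon^3$\\\hline
Example~\ref{ex:one}&$\ge c\epsilon^2$&$\ge c\epsilon^3$&$\le C\epsilon^4\log(1/\epsilon)$
\end{tabular}
\end{center}
\end{theorem}

\begin{IEEEproof}
The last column follows from Theorem~\ref{thm:main}(a). Let $\nu=1$ in Example~\ref{ex:two} and $\nu=0$ in Example~\ref{ex:one}. Let $b(u)$ be the divergence of a sign with mean $u$ from a uniform sign. Then $b(u)\le u^2$ and $b'(u)=\operatorname{artanh}u$.

\emph{Step 1: the gain from correlated inputs.} Under $p_\theta(\bx)=(1+\theta x_1x_2)/4$, write $F_j(\theta)=I(X_j;Y_{j'}|X_{j'})$. Then
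\[
F_1(\theta)=\tfrac{1+\theta}2\,b(\tfrac12+\epsilon)+\tfrac{1-\theta}2\,b(\tfrac12-\epsilon)-b(\tfrac\theta2+\epsilon),
\]
and $F_2$ is the same with $\nu\epsilon$ in place of $\epsilon$. We have $F_1'(0)=(\operatorname{artanh}\frac12-\frac12)\epsilon+O(\epsilon^3)$, with a positive coefficient. So for $0\le\theta\le1$,
\begin{equation}\label{eq:gain}
F_1(\theta)+F_2(\theta)\ge F_1(0)+F_2(0)+c\epsilon\theta-C\theta^2.
\end{equation}
For independent inputs with means $a=(a_1,a_2)$, the sum rate is smooth in $(a,\epsilon)$ and invariant under $a\mapsto-a$. At $\epsilon=0$ it equals $2b(1/2)-b(a_1/2)-b(a_2/2)$, whose Hessian is uniformly negative definite. It is therefore concave for small $\epsilon$, and the largest sum rate in $\CI$ is $F_1(0)+F_2(0)$.

For any $U$ with $U-\bX-\bY$ and $P_{\bX}=p_\theta$, we will use
\begin{equation}\label{eq:cond}
I(X_j;Y_{j'}|X_{j'},U)=F_j(\theta)-I(U;Y_{j'}|X_{j'})\ge F_j(\theta)-I(X_j;X_{j'},U).
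\end{equation}

\emph{Step 2: the ZBS constraints.} Let $X_1-U_1-U_2-X_2$ be uniform signs with successive correlations $1/2$, $4\theta$, and $1/2$. Then $P_{\bX}=p_\theta$. For small $\theta$ and $\epsilon$, we have $H(X_j|U_j)>1/2>F_j(\theta)$. Also $I(X_j;X_{j'},U_{j'})=b(2\theta)\le4\theta^2$. By \eqref{eq:cond}, the rates $F_j(\theta)-4\theta^2$ satisfy \eqref{eq:zbs}. Taking $\theta$ to be a small multiple of $\epsilon$ in \eqref{eq:gain} proves the first column.

\emph{Step 3: a trade-off for every auxiliary receiver.} Let the inputs have law $p_0$, let $A$ be arbitrary, and put
\[
\Pi=I(X_1,Y_1;X_2,Y_2|A),\qquad\Lambda_j=I(X_j;A|X_{j'},Y_{j'}).
\]
We claim that there is an absolute constant $c_0\in(0,1]$ such that, for all $0<\xi\le\epsilon^3$,
\begin{equation}\label{eq:trade}
\Pi\ge c_0\epsilon^2\qquad\text{or}\qquad(\Lambda_1+\xi)(\Lambda_2+\xi)\ge c_0\epsilon^{1-\nu}\xi.
\end{equation}
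Let $m_j=\E[X_j|X_{j'},Y_{j'}]$ and $\hat m_j=\E[X_j|A]$. Comparing each with $\E[X_j|A,X_{j'},Y_{j'}]$ by Pinsker's inequality gives
\begin{equation}\label{eq:m}
\E(\hat m_j-m_j)^2\le4(\Lambda_j+\Pi).
\end{equation}
Here $m_1=Y_2/(2+2\epsilon X_2Y_2)$, and $|m_j-Y_{j'}/2|\le\epsilon$ for both $j$. Let $\Sigma=\Lambda_1+\Lambda_2+\Pi+\epsilon^2$, and let $\hat Y_{j'}\in\{-1,1\}$ be the sign of $\hat m_j$. By \eqref{eq:m},
\[
\Pr\{\hat Y_{j'}\ne Y_{j'}\}\le C\Sigma,\qquad\E(\hat m_j-\hat Y_{j'}/2)^2\le C\Sigma.
\]
Direct calculation gives $\E[(X_1-Y_2/2)(X_2-Y_1/2)]=-\frac38(1+\nu)\epsilon$. Replacing each $Y_j$ by $\hat Y_j$ changes this mean by at most $C\Sigma$, and turns it into
\[
\E\Cov(X_1,X_2|A)+\E[(\hat m_1-\hat Y_2/2)(\hat m_2-\hat Y_1/2)].
\]
The first term is at most $\sqrt{2\Pi}$ in absolute value. Hence $\frac38\epsilon\le\sqrt{2\Pi}+C\Sigma$.

Suppose that $\Pi/\epsilon^2$ is below a sufficiently small constant. Then $\max_j\Lambda_j\ge c\epsilon$, which proves \eqref{eq:trade} for $\nu=0$. For $\nu=1$, assume by symmetry that $\Lambda_2\ge c\epsilon$. The four values of $m_1$ are at least $\epsilon$ apart and determine $X_2$. By \eqref{eq:m}, rounding $\hat m_1$ recovers $X_2$ from $A$ with error probability at most $16(\Lambda_1+\Pi)/\epsilon^2$. Since $H(X_2|X_1,Y_1)>1/2$, Fano's inequality shows that $\Lambda_1\ge c\epsilon^2$ or $\Lambda_2\ge c$. In either case the product in \eqref{eq:trade} is at least $c\xi$.

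\emph{Step 4: the dependence-balance constraints.} Define $\theta>0$ by $4\theta^2=c_0\epsilon^{1-\nu}\xi$, so that $4\theta^2\le\xi$. Let $R_j=F_j(\theta)-\xi$. By Step~2, this pair satisfies \eqref{eq:zbs} with input law $p_\theta$. To satisfy \eqref{eq:db} with the same input law, let $T=0$ with probability $1/2$, and use $p_0$ on this event. Apply \eqref{eq:trade} to the auxiliary receiver assigned to $p_0$. The receivers assigned to the other values of $T$ will not matter.

If $\Pi\ge c_0\epsilon^2$, let $T=1$ with probability $1/2$ and use $p_{2\theta}$ there. Then
\[
I(X_j;X_{j'},T)=I(X_1;X_2|T)\le2\theta^2\le\min\{\Pi/2,\xi\}.
\]
This gives the balance constraint, and \eqref{eq:cond} gives the rate constraints.

Otherwise, choose $a_1,a_2\ge0$ with $a_j^2\le\Lambda_j+\xi\le1$ and $a_1a_2=2\theta$. Let $T=\pm1$ with probability $1/4$ each, and use independent inputs with means $a_jT$ there. Then $P_{\bX}=p_\theta$ and $I(X_1;X_2|T)=0$. By \eqref{eq:cond},
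\[
I(X_j;A,Y_{j'}|X_{j'},T)\ge F_j(\theta)-\tfrac12a_j^2+\tfrac12\Lambda_j\ge R_j.
\]

Thus $(R_1,R_2)\in\CP$. By \eqref{eq:gain}, its sum exceeds the largest sum rate in $\CI$ by at least $c\epsilon\sqrt{\epsilon^{1-\nu}\xi}-C\xi$. Taking $\xi$ to be a small multiple of $\epsilon^3$ proves the second column.
\end{IEEEproof}

\section{Conclusions}
When the outputs of a DM-TWC are nearly independent given the inputs, a converse may perturb their joint law at a price proportional to the forwarded noise. Near a pair of positive one-way channels with linearly independent rows, the resulting outer bound determines the sum capacity to third order. For almost every perturbation, it replaces the shift $(\alpha^*,2\beta^*)$ of \cite{wal} by one of order $(\beta^*)^3\log(1/\beta^*)$. We have not shown that these orders are attained. The true order of the adaptation gain, and the extension to strongly correlated noises, remain open.

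\end{document}
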